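\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\IFr}{I_{\mathrm{Frank}}}

\title{In even dimensions, the minimum information copula splits into pairs as the average Kendall's $\tau$ approaches its lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frank copula is the unique bivariate minimum information copula under fixed Kendall's $\tau$. We study how much of this survives in dimension $d$ when the average pairwise Kendall's $\tau$ is fixed at $-(1-\alpha)/(d-1)$, where $0<\alpha<1$. First, we prove that the information is at least $\frac d2\{\log(4/\alpha)-2-o(1)\}$ as $\alpha\to0$, uniformly in $d$. For even $d$, independent Frank pairs attain this bound asymptotically. For fixed even $d$ and $\alpha\to0$, all minimizers approach products of countermonotone pairs, so there are eventually at least $(d-1)!!$ of them. Moreover, for exchangeable copulas the coefficient of $\log(1/\alpha)$ rises from $d/2$ to $d-1$. As a consequence, in every dimension $d\ge4$ there is a full Kendall's $\tau$ matrix whose minimum information copula is not unique. Finally, as $d\to\infty$, the minimum information stays bounded if $\alpha>1/3$ and grows linearly if $\alpha<1/3$.
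\end{abstract}

\section{Introduction}

A copula often has to be chosen from a few rank correlations. One way to do so is to take the admissible copula that is closest to independence. For a copula $C$ with density $c$, closeness is measured by the information $I(C)=\int c\log c$. We set $I(C)=\infty$ if there is no density.

For two variables and a given Kendall's $\tau$, this choice is well understood. Sukeda and Sei posed the problem for checkerboard copulas~\cite{ss1}. In~\cite{ss2} they showed that the stationary condition of the continuous problem is a Liouville equation, whose only copula solution is the Frank copula
$$C_\theta(u,v)=-\frac1\theta\log\left(1+\frac{(e^{-\theta u}-1)(e^{-\theta v}-1)}{e^{-\theta}-1}\right).$$
The same equation and density appear in Starr's limit theorem for Mallows permutations~\cite{starr}, and uniqueness of the optimizer is known in that setting~\cite{kkrw,sw}. Borga, Das, Mukherjee and Winkler~\cite{bdmw} showed that uniqueness can fail if independence is replaced by another bivariate reference measure.

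In this work we keep independence as the reference and increase the number of variables. Let $U,U'$ be independent samples from a $d$-dimensional copula $C$, and let $\tau_{ij}=\E[\sgn(U_i-U_i')\sgn(U_j-U_j')]$. The average $\bar\tau$ of the $\tau_{ij}$ over $i\ne j$ is the coefficient of agreement of Kendall and Babington Smith~\cite{kbs}. (For $d\ge4$ it differs from the multivariate $\tau$ based on $\int C\dd C$.) We use the parameter
$$\alpha(C)=1+(d-1)\bar\tau=\frac1d\,\E S^2,\qquad S=\sum_{i=1}^d\sgn(U_i-U_i').$$
Independence gives $\alpha=1$. The smallest possible value is $0$ for even $d$ and $1/d$ for odd $d$.

\begin{definition}[$d$-dimensional MICK]
For $d\ge2$ and $0<\alpha<1$, let $m_d(\alpha)$ be the infimum of $I(C)$ over all $d$-dimensional copulas with $\alpha(C)=\alpha$. When $m_d(\alpha)<\infty$, a copula attaining it is called a MICK (minimum information copula under fixed Kendall's $\tau$).
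\end{definition}

\noindent The set of copulas is compact under uniform convergence, each $\tau_{ij}$ is continuous, and $I$ is lower semicontinuous. Hence a MICK exists whenever $m_d(\alpha)<\infty$. Since $I$ is convex, mixing with the independence copula also shows that
\begin{equation}\label{eq:mix}
m_d(\alpha)\le I(C)\quad\text{whenever }\alpha(C)\le\alpha .
\end{equation}

Our main result is a lower bound that holds in all dimensions: as $\alpha\to0$, the information per coordinate is at least half that of the Frank copula with $\tau=\alpha-1$, up to a vanishing error. For even $d$ this is sharp, including the additive constant, because the coordinates can be grouped into independent Frank pairs. The constraint treats all coordinates alike, but for even $d\ge4$ and small $\alpha$ every MICK singles out one such grouping. Thus the Frank copula still gives the optimal value asymptotically, while uniqueness and exchangeability are lost. We are not aware of earlier results on this problem for $d\ge4$.

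Section~\ref{sec:main} proves the lower bound and the splitting into pairs. Section~\ref{sec:exch} determines the cost of exchangeability and treats a prescribed matrix $(\tau_{ij})$. Section~\ref{sec:threshold} shows that high dimensions have a threshold at $\alpha=1/3$. Open questions are collected in Section~\ref{sec:conclusion}.

\section{Frank pairs are asymptotically optimal}\label{sec:main}

The proof has three stages. First, we reduce the $d$-dimensional problem to one about crossings of two random intervals. Next, we show that when crossings are rare, one interval must be short wherever the other has a diffuse distribution. Finally, we combine this with a one-dimensional entropy inequality to obtain the exact constant.

By a \emph{random density} we mean a jointly measurable random probability density $f$ on $[0,1]$ with $\E f(x)=1$ for almost every $x$. Put $H(f)=\E\int f\log f\ge0$. A \emph{chord} of $f$ is a pair $(X,\tilde X)$ whose entries, given $f$, are independent with density $f$. Each endpoint is unconditionally uniform. Write
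$$\ell_f(x,r)=\E\Big[f(x)\int_{|y-x|>r}f(y)\dd y\Big]=\Pr(|X-\tilde X|>r\mid X=x).$$
Two chords $(X,\tilde X)$ and $(Y,\tilde Y)$ \emph{cross} if exactly one of $Y,\tilde Y$ lies between $X$ and $\tilde X$. This relation is symmetric for distinct endpoints. Let $\chi(f,g)$ be the probability that a chord of $f$ crosses a chord of $g$, where $(f,X,\tilde X)$ and $(g,Y,\tilde Y)$ are independent.

Crossings are related to Kendall's $\tau$ through the second-order part of the Hoeffding decomposition of the sign kernel,
$$K(x,y)=\sgn(x-y)-2(x-y).$$
It integrates to zero in each variable. Given $f$ and $g$, center it again:
$$K^\circ(x,y)=K(x,y)-\int K(s,y)f(s)\dd s-\int K(x,t)g(t)\dd t+\iint K(s,t)f(s)g(t)\dd s\dd t .$$
The expression $K^\circ(X,Y)-K^\circ(\tilde X,Y)-K^\circ(X,\tilde Y)+K^\circ(\tilde X,\tilde Y)$ is unchanged if $K^\circ(x,y)$ is replaced by $\sgn(x-y)$. It therefore equals $\pm2$ if the chords cross and $0$ otherwise. Its four terms are orthogonal, so
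\begin{equation}\label{eq:chi}
\chi(f,g)=\E K^\circ(X,Y)^2 .
\end{equation}

The reduction comes from revealing the coordinates of $U$ and $U'$ in opposite orders.

\begin{lemma}\label{lem:reduction}
Assume $I(C)<\infty$. Let $f_k$ be the conditional density of $U_k$ given $U_1,\dots,U_{k-1}$, and let $g_k$ be that of $U'_k$ given $U'_{k+1},\dots,U'_d$. Then
$$2I(C)=\sum_{k=1}^d\{H(f_k)+H(g_k)\},\qquad
d\,\alpha(C)\ge 8\Var\Big(\sum_iU_i\Big)+\sum_{k=1}^d\chi(f_k,g_k).$$
\end{lemma}
\begin{proof}
The random densities $f_k$ and $g_k$ are independent, and the identity is the chain rule applied twice. Put $T=\sum_iK(U_i,U_i')$. We have $S=2\sum_i(U_i-U_i')+T$ and $\E[T\mid U]=\E[T\mid U']=0$. Hence $\E S^2=8\Var(\sum_iU_i)+\E T^2$.

Consider the orthogonal projections
$$P_k=\E[\,\cdot\mid U_{\le k},U']-\E[\,\cdot\mid U_{<k},U'],\qquad
P'_k=\E[\,\cdot\mid U,U'_{\ge k}]-\E[\,\cdot\mid U,U'_{>k}].$$
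They commute because $U$ and $U'$ are independent, and the projections $P_kP_k'$ have mutually orthogonal ranges. The term $K(U_i,U_i')$ is annihilated by $P_k$ if $i<k$, and by $P'_k$ if $i>k$. Therefore $P_kP_k'T=K^\circ(U_k,U_k')$, where the centering uses $f_k$ and $g_k$. Bessel's inequality and \eqref{eq:chi} give $\E T^2\ge\sum_k\chi(f_k,g_k)$.
\end{proof}

For the second stage we use the following fact of Davenport and Schinzel~\cite{ds}. A word on $m\ge1$ letters with no two equal neighbors and no subsequence $abab$, $a\ne b$, has length at most $2m-1$.

\begin{lemma}\label{lem:planar}
Let $f,g$ be independent random densities, $0<r<1$ and $M>0$. If $b$ is measurable and $0\le b(x)\le\E[g(x);\,g(x)\le M]$, then
$$\int_0^1\ell_f(x,r)\,b(x)\dd x\le72\,\delta,\qquad \delta=\Big(Mr+\frac{\chi(f,g)}{r}\Big)^{1/4}.$$
\end{lemma}
\begin{proof}
Since $\ell_f,b\le1$, we may assume $\delta<1$. Extend $b$ by zero outside $[0,1]$. Call $x$ \emph{good} if both $\int_{x-r}^xb$ and $\int_x^{x+r}b$ exceed $\delta r$.

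Cover $[0,1]$ by at most $2/r$ closed intervals of length $r$. In each of them, the points with $\int_x^{x+r}b\le\delta r$ lie in $[x_0,x_0+r]$, where $x_0$ is the leftmost such point. So they carry $b$-mass at most $\delta r$. The same holds on the other side, and the points that are not good have total $b$-mass at most $4\delta$. It remains to prove that
$$q:=\Pr(X\text{ is good},\ |X-\tilde X|>r)\le68\,\delta .$$

Draw $N=\lceil1/(8r)\rceil$ independent copies $(X_i,\tilde X_i)$ of the chord, each with its own copy of $f$. Their endpoints cut $[0,1]$ into gaps. Label each gap by the set of chords whose interval contains it. Neighboring gaps have different labels. Two labels occurring in the pattern $abab$ contain each other, so they are equal.

Call a label \emph{large} if its gaps have total length greater than $\delta^2/M$. There are at most $M/\delta^2$ large labels. Delete the other labels from the word and merge repetitions. The Davenport--Schinzel bound then shows that at most $2M/\delta^2$ endpoints separate two gaps with large labels.

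Let $\Omega$ be the union of the gaps whose labels are not large, and take an independent chord $(Y,\tilde Y)$ of $g$. Its endpoints have different labels only if it crosses a sampled chord. This has probability at most $N\chi$, where $\chi=\chi(f,g)$. Given the sample, $g$ and $\tilde Y$, the probability that $Y\in\Omega$, that $g(Y)\le M$ and that $Y$ has the label of $\tilde Y$ is at most $M\cdot\delta^2/M$. Hence
\begin{equation}\label{eq:omega}
\E\int_\Omega b\le N\chi+\delta^2 .
\end{equation}

Mark the index $i$ if $X_i$ is good and all other endpoints, including $\tilde X_i$, are farther than $r$ from it. This has probability at least $q\{1-4r(N-1)\}\ge q/2$. For all but $2M/\delta^2$ marked indices, one of the two gaps next to $X_i$ lies in $\Omega$. That gap has $b$-mass greater than $\delta r$, and each gap is counted at most twice. By \eqref{eq:omega},
$$\delta r\Big(\frac{Nq}2-\frac{2M}{\delta^2}\Big)\le2(N\chi+\delta^2).$$
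Since $1/N\le8r$, we obtain $q\le32Mr/\delta^2+4\chi/(r\delta)+32\delta\le68\delta$.
\end{proof}

The next lemma is a weighted form of the known fact that the logistic distribution maximizes entropy for a given Gini mean difference.

\begin{lemma}\label{lem:logistic}
Let $h$ be a density on $[0,1]$ with distribution function $F$, and let $w\ge1$ be bounded and measurable. Then
$$\int h\log h+\int wF(1-F)\ge\int h\,(\log w-1).$$
\end{lemma}
\begin{proof}
Integrate $h\log h+t\ge h\log t+h$ with $t=wF(1-F)$, and use $\int h\log\{F(1-F)\}=\int_0^1\log\{s(1-s)\}\dd s=-2$.
\end{proof}

We can now solve the crossing problem asymptotically. The second part of the lemma says that, near equality, one of the two densities is almost uniform.

\begin{lemma}\label{lem:key}
For independent random densities $f,g$ and $\lambda\ge1$, put
$$R_\lambda(f,g)=H(f)+H(g)+\lambda\chi(f,g)-\log(4\lambda)+1 .$$
\begin{enumerate}
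\item[(i)] There are absolute constants $A,\gamma>0$ such that $R_\lambda(f,g)\ge-A\lambda^{-\gamma}$.
\item[(ii)] Along any sequence with $\lambda\to\infty$ and $R_\lambda(f,g)\to0$, we have
$$\min\Big\{\E\int|f-1|,\ \E\int|g-1|\Big\}\to0 .$$
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\lambda$ is large and $R_\lambda\le1$, so that $\chi\le\log(4\lambda)/\lambda$. The letter $\eta$ denotes quantities that are $O(\lambda^{-\gamma})$ for some $\gamma>0$, with absolute constants that may change from line to line. Set
$$M=\lambda^{0.9},\qquad r=\lambda^{-0.95},\qquad\kappa=\lambda^{-0.01},\qquad\epsilon=\lambda^{-0.001}.$$

Call a realization of $f$ \emph{narrow} if some interval $J=[x-r,x+r]$, $x\in[0,1]$, has mass $\mu=\int_Jf\ge1-\kappa$. In that case take the leftmost such $J$, and let $F$ be the distribution function of $h=f\mathbf 1_J/\mu$. Define
\begin{gather*}
f^*(x)=f(x)\mathbf 1\{f\text{ is not narrow},\ f(x)\le M\},\\
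a_f(x)=\E[f(x);f\text{ narrow}],\qquad b_f(x)=\E f^*(x),\qquad\beta_f(x)=\ell_f(x,2r),\\
e_f(x)=\E[f^*(x)\log f^*(x)-f^*(x)+1]\ge0 .
\end{gather*}
The same definitions apply to $g$, with $G$ in place of $F$.

\medskip\noindent\emph{Step 1: removing a small set.}
If $f$ is not narrow, it has mass greater than $\kappa$ outside every $[x-r,x+r]$. Thus $\ell_f(x,r)\ge\kappa\{1-a_f(x)\}$, and Lemma~\ref{lem:planar} gives
$$\int(1-a_f)\,b_g\le72\kappa^{-1}(Mr+\chi/r)^{1/4}=O(\epsilon^2).$$
Conditioning on $g$ and $\tilde Y$, we also get
$$\int(b_g-\beta_g)_+\le\Pr(g(Y)\le M,\ |Y-\tilde Y|\le2r)\le4Mr .$$
Both estimates hold with $f$ and $g$ interchanged. By Markov's inequality, there is a set $D\subset[0,1]$ of measure $1-O(\epsilon)$ on which
\begin{equation}\label{eq:regular}
(1-a_f)b_g\le\epsilon,\qquad(1-a_g)b_f\le\epsilon,\qquad\beta_g\ge b_g-\epsilon,\qquad\beta_f\ge b_f-\epsilon .
\end{equation}

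\medskip\noindent\emph{Step 2: a local lower bound.}
Consider the event that $f$ is narrow, that $X,\tilde X\in J$, that $|Y-\tilde Y|>2r$, and that $Y$ or $\tilde Y$ lies between $X$ and $\tilde X$. On this event the chords cross and $|X-\tilde X|\le2r<|Y-\tilde Y|$. Its probability is $\E[4\mu^2\int F(1-F)\beta_g;\,f\text{ narrow}]$. It is disjoint from the corresponding event with $f$ and $g$ interchanged. Put
$$w_f=M+4\lambda(1-\kappa)^2\beta_g,\qquad w_g=M+4\lambda(1-\kappa)^2\beta_f .$$
These weights lie in $[M,5\lambda]$. Since $\int F(1-F)\le r/2$ and likewise for $G$,
\begin{equation}\label{eq:split}
\lambda\chi+Mr\ge\E\Big[\int w_fF(1-F);f\text{ narrow}\Big]+\E\Big[\int w_gG(1-G);g\text{ narrow}\Big].
\end{equation}

For narrow $f$, Jensen's inequality on the complement of $J$ gives
$$\int f\log f\ge\mu\int h\log h+\mu\log\mu+(1-\mu)\log(1-\mu).$$
Together with Lemma~\ref{lem:logistic} and $1-\kappa\le\mu\le1$, this yields
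$$\int f\log f+\int w_fF(1-F)\ge\int_Jf(\log w_f-1)-\eta\ge\int_0^1 f(\log w_f-1)-\eta .$$
Taking expectations and using \eqref{eq:split}, we find
\begin{equation}\label{eq:local}
H(f)+H(g)+\lambda\chi\ge\int_0^1(L_f+L_g)-\eta,
\end{equation}
where $L_f(x)=a_f(x)\{\log w_f(x)-1\}+\E[f(x)\log f(x);f\text{ not narrow}]$, and $L_g$ is defined in the same way.

\medskip\noindent\emph{Step 3: pointwise estimates.}
We have the following two bounds, and their analogues for $g$:
\begin{align}
L_f&\ge a_f(\log w_f-1)+(1-a_f)\log(1-a_f),\label{eq:L1}\\
L_f&\ge(1-b_f)(\log M-2)+e_f\ge0.\label{eq:L2}
\end{align}
The first is Jensen's inequality. For the second, use $w_f\ge M$ and split according to whether $f(x)>M$. This gives $L_f\ge(1-b_f)(\log M-1)+\E f^*\log f^*$, and $\E f^*\log f^*=e_f-(1-b_f)$.

Let $D_f=\{x\in D:b_f\le b_g\}$ and $D_g=D\setminus D_f$. We claim that
\begin{equation}\label{eq:point}
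L_f+L_g\ge\log(4\lambda)-1+e_g+(1-a_f)-\eta\quad\text{on }D_f .
\end{equation}
If $b_g<1/4$, then also $b_f<1/4$, and \eqref{eq:L2} gives
$$L_f+L_g\ge\tfrac32(\log M-2)+e_g\ge\log(4\lambda)+e_g .$$
If $b_g\ge1/4$, then \eqref{eq:regular} gives $1-a_f\le4\epsilon$ and $w_f\ge4\lambda b_g\{1-O(\epsilon)\}$. By \eqref{eq:L1},
$$L_f\ge\log(4\lambda)-1+\log b_g-\eta\ge\log(4\lambda)-1-4(1-b_g)-\eta .$$
Since $\log M\ge6$, the bound \eqref{eq:L2} for $g$ gives $L_g\ge4(1-b_g)+e_g$. This proves \eqref{eq:point} in both cases.

The symmetric bound holds on $D_g$, and $L_f+L_g\ge0$ outside $D$. Hence \eqref{eq:local} becomes
\begin{equation}\label{eq:stab}
R_\lambda(f,g)\ge\int_{D_f}(e_g+1-a_f)+\int_{D_g}(e_f+1-a_g)-\eta .
\end{equation}
The integrands are nonnegative, which proves (i).

\medskip\noindent\emph{Step 4: near equality.}
Suppose that $R_\lambda\to0$. From $\E f(x)=1$, $f^*\le f$ and $t\log t-t+1\ge(1-\sqrt t)^2$, we get
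$$\E|f(x)-1|=2\E(1-f(x))_+\le4\E\big|1-\sqrt{f^*(x)}\big|\le4\sqrt{e_f(x)} .$$
So \eqref{eq:stab} implies $\E\int_{D_g}|f-1|\to0$, and likewise $\E\int_{D_f}|g-1|\to0$. It also implies $\Pr(f\text{ narrow})=\int a_f\ge|D_f|-o(1)$.

Every narrow $f$ satisfies $\int_{D_g}|f-1|\ge|D_g|-2r-\kappa$. It follows that $|D_f||D_g|\to0$. As $|D_f|+|D_g|\to1$, the larger of the two sets has measure tending to one. Since $\E|f(x)-1|$ and $\E|g(x)-1|$ are at most $2$, (ii) follows.
\end{proof}

It remains to compare the constant with the Frank copula. For $\theta>0$ its density satisfies
$$\log c_\theta(u,v)=\log\frac{\theta}{1-e^{-\theta}}-\theta(u+v)+2\theta C_\theta(u,v).$$
We use $\int C_\theta\dd C_\theta=(1+\tau)/4$ and the standard Debye formula for $\tau$ (see~\cite{ss2}) to get
$$I(C_\theta)=\log\frac{\theta}{1-e^{-\theta}}-\frac{\theta(1-\tau)}2,\qquad
1-\tau=\frac4\theta\Big(1-\frac1\theta\int_0^\theta\frac{t\dd t}{e^t-1}\Big)=\frac4\theta+O(\theta^{-2}).$$
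Reflecting one coordinate changes the signs of $\theta$ and $\tau$ and preserves $I$. Therefore the information of the Frank copula with $\tau=\alpha-1$ is
\begin{equation}\label{eq:frank}
\IFr(\alpha)=\log\frac4\alpha-2+O(\alpha),\qquad0<\alpha<1 .
\end{equation}
Lemmas~\ref{lem:reduction} and~\ref{lem:key} now give our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $A,\gamma>0$ such that, for all $d\ge2$ and $0<\alpha<1$,
$$m_d(\alpha)\ge\frac d2\big\{\IFr(\alpha)-A\alpha^\gamma\big\}.$$
If $d$ is even, then also $m_d(\alpha)\le\frac d2\IFr(\alpha)$.
\end{theorem}
\begin{proof}
Let $\alpha(C)=\alpha$ and $I(C)<\infty$. With $\lambda=1/\alpha$, Lemma~\ref{lem:reduction} gives
\begin{equation}\label{eq:sum}
2I(C)-d\Big(\log\frac4\alpha-2\Big)\ge\sum_{k=1}^dR_\lambda(f_k,g_k).
\end{equation}
The lower bound follows from Lemma~\ref{lem:key}(i) and \eqref{eq:frank}, after adjusting the constants. For even $d$, the product of $d/2$ Frank copulas with $\tau=\alpha-1$ has $\alpha(C)=\alpha$ and information $\frac d2\IFr(\alpha)$.
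\end{proof}

The splitting into pairs is also necessary. For a perfect matching $\mathcal M$ of $\{1,\dots,d\}$, let $W_{\mathcal M}$ be the copula under which $U_j=1-U_i$ for each $\{i,j\}\in\mathcal M$ and the pairs are mutually independent.

\begin{theorem}\label{thm:pairs}
Fix an even $d$. Suppose that $0<\alpha(C_n)\to0$ and $I(C_n)\le\frac d2\IFr(\alpha(C_n))+o(1)$. Then every limit point of $(C_n)$ under uniform convergence is one of the $W_{\mathcal M}$. In particular, for all sufficiently small $\alpha$ there are at least $(d-1)!!=1\cdot3\cdots(d-1)$ distinct MICKs.
\end{theorem}
\begin{proof}
We may assume $C_n\to C$. Fix $k$ and split the other indices into two sets $\mathcal A$ and $\mathcal B$. Apply \eqref{eq:sum} to $C_n$ with the coordinates ordered as $\mathcal A,k,\mathcal B$. The left side is at most $o(1)$ and each summand is at least $-o(1)$, so $R_\lambda(f_k,g_k)\to0$.

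The quantity $\E\int|f_k-1|$ is the $L^1$ distance between the law of $(U_k,U_{\mathcal A})$ and the product of the laws of $U_k$ and $U_{\mathcal A}$. The same holds for $g_k$ and $\mathcal B$. By Lemma~\ref{lem:key}(ii), under the limit $C$ the variable $U_k$ is independent of $U_{\mathcal A}$ or of $U_{\mathcal B}$.

Since $\alpha(C)=0$, we have $S=0$ almost surely, and so $\sum_{j\ne k}\tau_{kj}=-1$. Choose $j\ne k$ with $\tau_{kj}\ne0$ and take $\mathcal A=\{j\}$. Then $U_k$ must be independent of the vector of the remaining $d-2$ coordinates. Thus $\tau_{kj}=-1$, that is, $U_j=1-U_k$, and $\tau_{ki}=0$ for $i\ne j,k$. These pairs form a perfect matching $\mathcal M$. Each pair is independent of all other coordinates jointly, so $C=W_{\mathcal M}$.

By Theorem~\ref{thm:main} and compactness, for small $\alpha$ every MICK is as close as we wish to one of the $W_{\mathcal M}$. Permuting its coordinates gives a MICK equally close to each of the others, and there are $(d-1)!!$ matchings.
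\end{proof}

\section{Exchangeable copulas need more information}\label{sec:exch}

In this section, we bound the information of exchangeable copulas, which include all Archimedean copulas. We first prove an entropy version of the crossing lemma of Ajtai, Chv\'atal, Newborn and Szemer\'edi~\cite{acns} and Leighton~\cite{leighton}. The proof adapts the usual random sampling argument; for its form for points in convex position, see~\cite{sssv}.

\begin{lemma}\label{lem:crossing}
Let $c$ be a symmetric bivariate copula density. Let $\chi$ be the probability that two independent samples from $c$, viewed as chords, cross. Then $\iint c\log c\ge-\log(27\chi)-2$.
\end{lemma}
\begin{proof}
Fix $M>0$ and put $p=\iint\min(c/M,1)>0$. Take $n=\lceil6/p\rceil+1$ independent uniform points, and join each pair $x,y$ independently with probability $\min\{c(x,y)/M,1\}$.

A graph without crossings on these points is outerplanar and has fewer than $2n$ edges. So the number of crossings is at least the number of edges minus $2n$. Taking expectations,
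$$\frac{n(n-1)(n-2)(n-3)}8\cdot\frac{\chi}{M^2}\ge\frac{n(n-1)p}{2}-2n\ge n .$$
Since $(n-1)(n-2)(n-3)\le(n-2)^3\le(6/p)^3$, we obtain $(Mp)^3\le27\chi M$.

Let $(X,\tilde X)$ have density $c$, and let $V$ be an independent uniform variable. Then $Mp=\Pr(Vc(X,\tilde X)\le M)$. As $M$ is arbitrary, $\xi=27\chi Vc(X,\tilde X)$ satisfies $\Pr(\xi\le t)\le t^{1/3}$ for all $t>0$. Hence $\E\log\xi\ge-3$, and the claim follows from $\E\log V=-1$.
\end{proof}

\begin{theorem}\label{thm:exch}
Let $0<\alpha<1$. Every exchangeable $d$-dimensional copula with $\alpha(C)=\alpha$ satisfies
$$I(C)\ge(d-1)\log\frac1{400\,\alpha}.$$
For even $d$, some exchangeable copula with $\alpha(C)=\alpha$ has $I(C)\le(d-1)\log(1/\alpha)+O_d(1)$.
\end{theorem}
\begin{proof}
Assume $I(C)<\infty$ and put $s_{ij}=\sgn(U_i-U_j')$. By exchangeability, $S$ has the law of $\sum_is_{i\pi(i)}$, where $\pi$ is an independent uniform permutation. By Hoeffding's variance formula~\cite{hoeffding}, the variance of this sum given $U,U'$ is
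$$\frac1{4d^2(d-1)}\sum_{i,i',j,j'}(s_{ij}-s_{i'j}-s_{ij'}+s_{i'j'})^2 .$$
Its expectation is $(d-1)\chi$, where $\chi$ is the probability that $(U_1,U_2)$ crosses $(U_1',U_2')$. Thus $\chi\le d\alpha/(d-1)\le2\alpha$. By the chain rule, $I(C)$ is at least $d-1$ times the mutual information of $U_1$ and $U_2$. The lower bound follows from Lemma~\ref{lem:crossing} and $54e^2<400$.

For the upper bound, we thicken a mixture of diagonals of the cube. Such mixtures are used in~\cite{mns} to attain Kendall's $\tau$ matrices. Let $n=\lceil d/\alpha\rceil$. Independently and uniformly choose a level $j\in\{1,\dots,n\}$, a vector $\sigma\in\{\pm1\}^d$ with sum zero, and $V\in[0,1]^d$. Put
$$U_i=\frac12+\sigma_i\frac{j-V_i}{2n}.$$
This defines an exchangeable copula with density at most $2^dn^{d-1}$. Two samples at different levels have $S=0$, so $\alpha(C)\le d/n\le\alpha$. Mixing with independence as in \eqref{eq:mix} preserves exchangeability and gives the exact value $\alpha$.
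\end{proof}

The gap between $d-1$ and $d/2$ has two consequences. The second shows that prescribing every $\tau_{ij}$ does not restore uniqueness.

\begin{corollary}\label{cor:matrix}
\begin{enumerate}
\item[(i)] There is an absolute $\alpha_0>0$ such that no MICK is exchangeable when $d\ge4$, $\alpha<\alpha_0$, and either $d$ is even or $\alpha\ge2/d$.
\item[(ii)] Let $d\ge4$ be even, and let $\alpha>0$ be sufficiently small depending on $d$. Under the constraints $\tau_{ij}=-(1-\alpha)/(d-1)$ for all $i\ne j$, the minimum of $I$ is finite and no minimizer is exchangeable.
\item[(iii)] For every $d\ge4$, there is a Kendall's $\tau$ matrix under which the minimum of $I$ is finite and is attained by at least two copulas.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) For odd $d$, take one independent coordinate and $(d-1)/2$ Frank pairs with $1+\tau=(d\alpha-1)/(d-1)\ge\alpha/2$. Together with Theorem~\ref{thm:main}, this gives $m_d(\alpha)\le\frac d2\log(1/\alpha)+O(d)$ in both cases. Now compare with Theorem~\ref{thm:exch}, using $(d-1)-d/2\ge d/4$.

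(ii) Put $n=2\cdot d!$ and assume $n\alpha<1$. Let $C^0$ be a product of $d/2$ Frank copulas with $\tau=n\alpha-1$, and fix $\sigma^0\in\{\pm1\}^d$ with sum zero. List each permutation twice as $\pi_1,\dots,\pi_n$, with $\pi_a=\pi_{n+1-a}$. Let $C^a$ and $\sigma^a$ be obtained from $C^0$ and $\sigma^0$ by permuting the coordinates by $\pi_a$.

On the $i$th axis, arrange $n$ intervals of length $1/n$ that partition $[0,1]$. Interval $a$ lies to the right of all earlier intervals if $\sigma_i^a=1$, and to their left otherwise. On the product of the $a$th intervals, place a rescaled copy of $C^a$ with mass $1/n$. The result is a copula with information
$$\frac d2\IFr(n\alpha)+(d-1)\log n=\frac d2\log\frac1\alpha+O_d(1).$$
If $\Gamma^a$ is the Kendall's $\tau$ matrix of $C^a$, the matrix of the new copula is
$$\frac1{n^2}\sum_{a=1}^n\big\{\Gamma^a+2(a-1)\sigma^a(\sigma^a)^\top\big\}
=\frac1{n^2}\sum_{a=1}^n\big\{\Gamma^a+(n-1)\sigma^a(\sigma^a)^\top\big\}.$$
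This matrix is invariant under permutations of the coordinates, and its entries sum to $d\alpha$. So the copula satisfies the constraints. By Theorem~\ref{thm:exch}, for small $\alpha$ it has less information than every admissible exchangeable copula.

(iii) For even $d$, the problem in (ii) has a minimizer by compactness, and a suitable permutation of its coordinates gives another. For odd $d$, append an independent coordinate to each of two minimizers in dimension $d-1$. Both remain minimizers for the enlarged matrix, because passing to a margin does not increase $I$.
\end{proof}

\section{Linear growth in the dimension begins at $\alpha=1/3$}\label{sec:threshold}

Theorem~\ref{thm:main} shows that $m_d(\alpha)$ grows linearly in $d$ for small fixed $\alpha$. Here we locate the value of $\alpha$ at which linear growth begins. We use the Lebedev--Milin inequality (see~\cite{ops}): every real trigonometric polynomial $\varphi$ with period one and mean zero satisfies $\log\int_0^1e^\varphi\le\sum_{k\ge1}k|\hat\varphi(k)|^2$.

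\begin{lemma}\label{lem:linear}
Let $I(C)<\infty$ and $Z=\sqrt{12/d}\,\sum_i(U_i-\frac12)$. Then
$$\alpha(C)\ge\frac13+\frac23\,\E Z^2-\frac{4I(C)}{\pi^2d}.$$
\end{lemma}
\begin{proof}
The kernel $K$ is a periodic function of $x-y$, with Fourier coefficients $1/(\pi\mathrm ik)$ for $k\ne0$. Expand \eqref{eq:chi} and drop the nonnegative term $\E(\iint Kfg)^2$. Since $f,g$ are independent with mean one, we get
$$\chi(f,g)\ge\frac13-\frac2{\pi^2}\sum_{k\ge1}\frac{\E|\hat f(k)|^2+\E|\hat g(k)|^2}{k^2}.$$
In the variational inequality $\int f\log f\ge\int f\varphi-\log\int e^\varphi$, take $\hat\varphi(k)=\hat f(k)/|k|$ for $0<|k|\le N$, and zero otherwise. The Lebedev--Milin inequality and $N\to\infty$ give $\int f\log f\ge\sum_{k\ge1}|\hat f(k)|^2/k$. Hence $\chi(f,g)\ge\frac13-\frac2{\pi^2}\{H(f)+H(g)\}$. Substituting this into Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\begin{theorem}\label{thm:threshold}
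\begin{enumerate}
\item[(i)] If $1/3<\alpha<1$ and $v=(3\alpha-1)/2$, then
$$\lim_{d\to\infty}m_d(\alpha)=\frac12(v-1-\log v).$$
\item[(ii)] If $0<\alpha<1/3$, then $m_d(\alpha)\ge\frac{\pi^2}4(\frac13-\alpha)\,d$ for all $d\ge2$, and $m_d(\alpha)=O(d)$ as $d\to\infty$. The constant $\pi^2/4$ is the best possible: as $\alpha\uparrow1/3$,
$$\limsup_{d\to\infty}\frac{m_d(\alpha)}d=\frac{\pi^2}4\Big(\frac13-\alpha\Big)+O\Big(\big(\tfrac13-\alpha\big)^2\Big).$$
\end{enumerate}
\end{theorem}
\begin{proof}
We start with the lower bounds. The one in (ii) is immediate from Lemma~\ref{lem:linear}. In (i), it suffices to consider admissible copulas whose information stays bounded as $d\to\infty$. For these, Lemma~\ref{lem:linear} gives $\E Z^2\le v+o(1)$. Put $t=(1/v-1)/2$. The variational inequality and the central limit theorem give
$$I(C)\ge-t\,\E Z^2-\log\int_{[0,1]^d}e^{-tZ^2}\ge-tv+\frac12\log(1+2t)-o(1).$$
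The right side tends to $\frac12(v-1-\log v)$.

For the upper bounds, fix $0\le\rho<1/2$ and $t>0$. Let $\nu_d$ be the law of $\lfloor d/2\rfloor$ independent pairs with copula density $1+2\rho\cos2\pi(x+y)$, with one more independent coordinate if $d$ is odd. One pair has information $i(\rho)=\rho^2+O(\rho^4)$. The Fourier series of $K$ gives $\E[K(U_1,U_1')K(U_2,U_2')]=-2\rho^2/\pi^2$.

Let $T$ be as in Lemma~\ref{lem:reduction}, and let $Z'$ be defined from $U'$. Under $\nu_d\otimes\nu_d$, the vector $(Z,Z',T/\sqrt d)$ is a normalized sum of independent bounded centered vectors, and its components are uncorrelated. It has bounded fourth moments. It converges in law to three independent centered normal variables with variances $s^2$, $s^2$ and $\frac13-2\rho^2/\pi^2$, where $s>0$ depends on $\rho$ and $s=1$ for $\rho=0$.

Let $\tilde\nu_d$ have density proportional to $e^{-tZ^2}$ with respect to $\nu_d$. This density is bounded uniformly in $d$. Since $S/\sqrt d=(Z-Z')/\sqrt3+T/\sqrt d$ depends only on ranks, the copula $\tilde C_d$ of $\tilde\nu_d$ satisfies
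\begin{equation}\label{eq:tilt}
\alpha(\tilde C_d)\to\frac23\cdot\frac{s^2}{1+2ts^2}+\frac13-\frac{2\rho^2}{\pi^2}.
\end{equation}
Moreover, $I(\tilde C_d)$ is at most the relative entropy of $\tilde\nu_d$ with respect to Lebesgue measure, the difference being the sum of the marginal relative entropies.

For $\rho=0$, this relative entropy tends to $\frac12(v'-1-\log v')$, where $v'=1/(1+2t)$. Take $v'<v$, use \eqref{eq:tilt} and \eqref{eq:mix}, and let $v'\uparrow v$. This proves (i).

For $\rho>0$, the log density of $\nu_d$ has mean $\lfloor d/2\rfloor i(\rho)$ and variance $O(d)$ under $\nu_d$. Since the tilt is bounded, $I(\tilde C_d)\le\frac d2i(\rho)+O(\sqrt d)$. If $2\rho^2/\pi^2>\frac13-\alpha$, the limit in \eqref{eq:tilt} is below $\alpha$ for large $t$, and so $\limsup_d m_d(\alpha)/d\le i(\rho)/2$. For $\alpha$ close to $1/3$, letting $\rho^2\downarrow\frac{\pi^2}2(\frac13-\alpha)$ gives the expansion in (ii). For any fixed $\alpha$, the bound $m_d(\alpha)=O(d)$ follows from the Frank pairs used in Corollary~\ref{cor:matrix}(i).
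\end{proof}

\section{Conclusion}\label{sec:conclusion}

In even dimensions, the Frank copula determines the minimum information up to a vanishing error as the average Kendall's $\tau$ approaches its lower bound. Uniqueness does not extend to any dimension $d\ge4$ when the whole matrix is prescribed. For modeling, this means that symmetric information about rank correlations need not lead, through entropy maximization, to an exchangeable copula.

Several questions remain open. Theorem~\ref{thm:pairs} concerns distribution functions, and we have not identified the density of a MICK for fixed $\alpha$ and $d\ge4$. Our arguments do not decide uniqueness for $d=3$. The constant $\alpha_0$ obtained in Corollary~\ref{cor:matrix} is small, and it would be interesting to know whether exchangeability fails in high dimensions for every $\alpha<1/3$. Finally, Theorems~\ref{thm:main} and~\ref{thm:threshold} determine the growth rate of $m_d(\alpha)$ asymptotically at both ends of the interval $(0,1/3)$, but not in between.

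\end{document}
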